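# Dead Ends in the Selection of Hierarchical Polynomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical polynomial model may be identifiable from a design, and unsaturated, and yet be contained in no larger identifiable hierarchical model. The models for which this can happen are determined, for any number of factors. They are exactly those whose monomial ideal is not stable, in the sense of Eliahou and Kervaire, under any numbering of the factors. For each such model with $p$ terms, a real design with $p+1$ points is constructed on which no term can be added. Consequences are drawn for practitioner-led model building and for border bases. The results are illustrated by examples.

## 1. Introduction

A polynomial model for a response depending on $r$ factors is often assembled one term at a time. Two requirements are kept in force throughout: the coefficients must be estimable from the design, and a term may enter only after its divisors. The aim is a saturated model, with as many terms as there are design points.

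Pistone and Wynn [9] showed that every design supports a saturated hierarchical model, which can be found from a Gröbner basis once a monomial ordering is fixed. Godolphin and Grant [5] propose that the practitioner should instead rank the terms of each degree freely. They also ask whether terms could be entered without regard to degree. This freedom raises a prior question: *from which models is it always possible to continue?*

It is not always possible. We give a five-point design on which the procedure of [5, §3] stops at four terms. Thus the maximal identifiable hierarchical models need not all be saturated, although the two classes are sometimes identified, as in [7, §2.1]. The exhaustive search of Hashemi, Kreuzer and Pourkhajouei [6, Algorithm 3] finds every saturated model of a given design, but does not say which partial models put the practitioner at risk.

Our main result, Theorem 3.2, is that continuation is possible for every design precisely when the model is *stable*, a combinatorial condition from the theory of free resolutions [4]. The closest earlier result is due to Bertone and Cioffi [1, Theorem 2.3]: the members of a border basis indexed by the Pommaret basis already generate the ideal. This implies that stability is sufficient. The contribution here is necessity, which to our knowledge is new, both for real designs and for arbitrary zero-dimensional ideals.

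Terminology is set out in §2. The theorem and its first consequences appear in §3. In §4 we construct designs by making divided differences cancel, and in §5 we show that these constructions cover every model that is not stable. The relationship with Gröbner and border bases is discussed in §6.

## 2. Designs, Corners and Dead Ends

A *design* $\mathcal D$ is a set of $n$ distinct points of $\mathbb R^r$. The indeterminates are $x_1,\dots,x_r$, and the letters $t,v,w,x,y,z$ stand for indeterminates from this list. A monomial $m$ has total degree $\mathrm d(m)$, and its exponent of $t$ is $\deg_t m$. Its *monomial vector* lists its values on $\mathcal D$.

A *model* is a finite non-empty set $M$ of monomials. It is *hierarchical* if it contains every divisor of each of its terms, and all models below are hierarchical. It is *identifiable* from $\mathcal D$ if its monomial vectors are linearly independent, and *saturated* if in addition $|M|=n$. As in [5], such models are called *HI* and *HIS* respectively. For a set $U$ of indeterminates, $M|U$ denotes the terms of $M$ involving only members of $U$.

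**Definition 2.1.** Let
$$M^+=\{m:\ m/t\in M\text{ for every indeterminate } t \text{ dividing } m\}.$$
The members of $M^+\setminus M$ are the *corners* of $M$.

The set $M^+$ is itself a hierarchical model. The corners are exactly the terms that can be added singly to $M$ without loss of hierarchy.

**Definition 2.2.** A model $M$ is a *dead end* for $\mathcal D$ if it is *HI*, is not saturated, and is contained in no larger *HI* model.

For a *HI* model, the last condition says that the vector of every corner lies in the span of the vectors of $M$.

**Example 2.3.** Let
$$\mathcal D1=\{(-1,-1),\ (0,0),\ (1,1),\ (2,2),\ (1,-1)\},$$
and let Model I be $\{1,x_1,x_2,x_1x_2\}$. A combination of its terms that vanishes at the first four points is a multiple of $x_1-x_2$, and $x_1-x_2$ is non-zero at the fifth. So Model I is identifiable. Its corners are $x_1^2$ and $x_2^2$, and on $\mathcal D1$
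$$x_1^2=x_2^2=x_1x_2+x_1-x_2 .$$
Hence Model I is a dead end, and $x_1x_2$ occurs in no *HIS* model. The same holds after adding any number of points on the line $x_1=x_2$.

At Step $q$, the procedure of [5, §3] examines the corners of degree $q$ in any order, and accepts each one that keeps the model identifiable. If $x_1x_2$ is examined first at Step 2, it stops at Model I. The assertion in [5] that the accepted terms span all monomials of degree $q$ after Step $q$ therefore fails here for $q=3$. The existence of a *HIS* model is unaffected: one is $\{1,x_1,x_2,x_1^2,x_1^3\}$.

**Example 2.4.** Preferring pure powers is no safeguard. Let $\mathcal D2$ consist of $(\pm1,0)$, $(0,\pm1)$ and $\pm(1,1)$. In suitable linear coordinates this is the hexagon of Doehlert [3] without its centre. Model II, $\{1,x_1,x_2,x_1^2,x_2^2\}$, is identifiable from $\mathcal D2$. Its corners satisfy
$$x_1x_2=x_1^2+x_2^2-1,\qquad x_1^3=x_1,\qquad x_2^3=x_2$$
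on $\mathcal D2$, so it too is a dead end.

## 3. Stable Models

**Definition 3.1.** An indeterminate $x$ *leads* a set $L$ of monomials if $xm/t\in L$ whenever $m\in L$ and $t\mid m$. A model $M$ is *stable* if the indeterminates can be numbered so that $x_i$ leads $M|\{x_1,\dots,x_i\}$ for every $i$.

Taking complements shows that this is the stability condition of [4] for the ideal spanned by the monomials outside $M$, up to renumbering. It is unrelated to the numerical stability of [7]. We shall often use the fact that, for $m\in M$,
$$xm\in M^+\iff xm/t\in M\ \text{ for every } t\mid m. \tag{3.1}$$

**Theorem 3.2.** *For a hierarchical model $M$ in any number of indeterminates, the following are equivalent:*

1. *$M$ is stable;*
2. *$M$ is not a dead end for any design;*
3. *$M$ is not a dead end for any design with $|M|+1$ points.*

*Proof that* (1) *implies* (2). Let $V$ be the span of $M$ in the algebra of functions on $\mathcal D$, and suppose that $V$ contains every corner. We show that $x_iV\subseteq V$, by downward induction on $i$.

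Write $m\in M$ as $m_1m_2$, where $m_1$ involves only $x_1,\dots,x_i$ and $m_2$ only the later indeterminates. By (3.1), $x_im_1\in M^+$, so $x_im_1\in V$. By induction $m_2V\subseteq V$, and so $x_im\in V$.

Thus $V$ is an ideal containing $1$, and $\dim V=n$. If $M$ is identifiable, it is saturated. ∎

Clearly (2) implies (3). The remaining implication is proved in §5. We first record some consequences.

**Corollary 3.3.**

1. *A model in two indeterminates is never a dead end if and only if its diagram of exponents has distinct row lengths or distinct column lengths.*
2. *A model in which every indeterminate has the same highest power $d$ is never a dead end if and only if it consists of all monomials of degree at most $d$.*
3. *Every square-free model containing an interaction is a dead end for some design.*

*Proof.* Part (1) restates that one of the two indeterminates leads.

For (2), the complete model is stable. Conversely, let $M$ be stable. If $m\in M$ then $x_r^{\mathrm d(m)}\in M$, so $\mathrm d(m)\le d$. Every monomial of degree $d$ is reached from $x_1^d\in M$ by replacing factors $x_1$ by $x_2$, then by $x_3$, and so on. Stability keeps each replacement within $M$.

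For (3), a stable model containing $x_ix_k$ with $i<k$ contains $x_k^2$. ∎

**Corollary 3.4.** *Let $M$ contain all monomials of degree less than $d$ and none of degree greater than $d$. There is a design on which the procedure of [5, §3] can stop at $M$ before saturation if and only if $M$ is not stable.*

*Proof.* If the procedure stops at an unsaturated $M$, it has rejected every corner, so $M$ is a dead end. Conversely, on a design for which $M$ is a dead end, examine the terms of $M$ first at Step $d$. ∎

Every model with at most three terms is stable, so $\mathcal D1$ is a smallest design with a dead end.

## 4. Construction of Designs with Dead Ends

### 4.1. Obstructions

A *weighting* is a real function $\mu$ on $\mathbb R^r$ with finite support. It acts on polynomials by $\mu[f]=\sum_P\mu(P)f(P)$. For a finite set $Z$, let $K_M(Z)$ be the space of weightings supported in $Z$ that annihilate every term of $M$. Its dimension is $|Z|$ minus the rank of the monomial vectors of $M$ on $Z$.

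**Definition 4.1.** An *obstruction* for $M$ is a non-zero weighting $\mu$ that annihilates $M^+$ and spans $K_M(\operatorname{supp}\mu)$.

**Lemma 4.2.** *A model $M$ with an obstruction is a dead end for a design with $|M|+1$ points.*

*Proof.* On $Z=\operatorname{supp}\mu$, the rank of $M$ is $|Z|-1$. While this is less than $|M|$, some non-zero polynomial in the span of $M$ vanishes on $Z$. Adjoin a point at which it does not vanish. This raises both $|Z|$ and the rank by one.

We arrive at $|M|+1$ points from which $M$ is identifiable. Since $\mu$ annihilates $M^+$, the rank of $M^+$ on these points is also $|M|$. ∎

An indeterminate absent from $M$ may be set equal to one that is present, so we can also arrange that no factor is constant.

We use the following facts about divided differences. The divided difference on distinct levels $\lambda_0,\dots,\lambda_k$ gives $\lambda_i$ the weight $\prod_{l\ne i}(\lambda_i-\lambda_l)^{-1}$. It annihilates $t^l$ for $l<k$. For $l\ge k$, its value on $t^l$ is the complete homogeneous symmetric polynomial of degree $l-k$ in the levels.

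**Lemma 4.3.** *A model $M$ has an obstruction in each of the following cases.*

1. *Some $M|U$ has an obstruction.*
2. *The model $\overline M$ in $r-1$ indeterminates, obtained by substituting $x$ for another indeterminate $y$, has an obstruction.*
3. *For some monomial $c$ free of $x$ and $y$, the model $N=\{x^ky^l:\ x^ky^lc\in M\}$ has an obstruction $\nu$, and there is a monomial $m_0$ in $x,y$ such that $\nu[m_0]\neq0$ and $m_0f\in M$ for every proper divisor $f$ of $c$.*

*Proof.* For (1), set the indeterminates outside $U$ equal to zero. For (2), place the obstruction on the hyperplane $y=x$, noting that the substitution maps $M^+$ into $\overline M^{\,+}$.

For (3), take the grid $\Gamma=\prod_{t\ne x,y}\{0,\dots,\deg_tc\}$. For $f\mid c$, let $\Delta_f$ be the product of the divided differences on the levels $0,\dots,\deg_tf$. These form a basis for the weightings on $\Gamma$. Also $\Delta_f[f]=1$, and $\Delta_f[g]=0$ for monomials $g$ not divisible by $f$. Hence $\mu=\nu\otimes\Delta_c$ annihilates $M^+$.

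Let $\tau=\sum_f\tau_f\otimes\Delta_f$ be a non-zero member of $K_M(\operatorname{supp}\mu)$, and take $f$ minimal under divisibility with $\tau_f\ne0$. Then $\tau[mf]=\tau_f[m]$ for every monomial $m$ in $x,y$. So $\tau_f$ annihilates $N$ and is a non-zero multiple of $\nu$. Taking $m=m_0$ shows that $f$ is not a proper divisor of $c$. Thus $\tau$ is a multiple of $\mu$. ∎

### 4.2. Cancellation between two grids

Call a monomial $u$ *critical* if $u\notin M^+$ but $u/t\in M^+$ for every $t\mid u$. Put
$$Y(u)=\{t:\ t\mid u,\ u/t\notin M\}.$$
This set is non-empty. The divisors of a critical $u$ that lie outside $M$ are $u$ and the monomials $u/t$ with $t\in Y(u)$. When $Y(u)=\{x\}$ and $z\ne x$, we say that $u$ *tilts to* $z$ if
$$(u/x)(z/x)^i\notin M\qquad\text{for }0\le i<\deg_xu .$$

Fix critical monomials $u,u'$ with $Y(u)=\{x\}$ and $x\notin Y(u')$. Let $O$ be the set of monomials dividing $u$ or $u'$. For each $t$, choose distinct levels $\lambda_{t,i}$ for $0\le i\le\max(\deg_tu,\deg_tu')$. For $m\in O$, let $P_m$ be the point whose $t$-coordinate is $\lambda_{t,\deg_tm}$.

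Levels with $i\le\min(\deg_tu,\deg_tu')$ are *shared*, and for these we always take $\lambda_{t,i}=i$. The other $\delta_t=|\deg_tu-\deg_tu'|$ levels are *private* to the monomial with the larger exponent.

Two modifications, called *tilts*, are allowed.

- If $u$ tilts to $z$ and $\deg_zu>\deg_zu'$, the last level $\lambda$ of $z$ may be replaced by $\lambda(1+\sigma x)$, for a real number $\sigma$. That is, each point using this level takes its $z$-coordinate from its $x$-coordinate by this formula.
- If $Y(u')=\{y\}$, $u'$ tilts to $w$ and $\deg_wu'>\deg_wu$, the last level $\lambda'$ of $w$ may be replaced by $\lambda'(1+\sigma'y)$.

We impose two conditions:

**(T1)** If both tilts are made, then $(z,w)\ne(y,x)$.

**(T2)** The tilted level of $z$ differs from the other levels of $z$ whenever $x=\lambda_{x,i}$ with $i\le\deg_xu$. The corresponding condition holds for $u'$.

Define a weighting on the points $P_m$ with $m\mid u$ by
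$$\Delta_u(P_m)=\prod_t\ \prod_{\substack{0\le i\le\deg_tu\\ i\ne\deg_tm}}(t-\lambda_{t,i})^{-1},$$
with the right side evaluated at $P_m$. Define $\Delta_{u'}$ in the same way. The *common points* are the $P_m$ with $m$ dividing both $u$ and $u'$. Finally, let $Y'=\{t\in Y(u'):\ u'/t\ne u/x\}$.

**Lemma 4.4.** *Suppose that $\Delta_u/\Delta_{u'}$ takes a constant value $\rho$ on a set $S$ of common points. Suppose also that the functions $1$, $x$ and $t$ $(t\in Y')$ are linearly independent on $S$. Then $\mu=\Delta_u-\rho\Delta_{u'}$ is an obstruction for $M$.*

*Proof.* We first show that $\Delta_u$ annihilates $M^+$ and that $x\Delta_u$ annihilates $M$. Without a tilt, this holds because $\Delta_u[m]=0$ unless $u\mid m$.

With a tilt, sum over $z$ first. The result is zero if $\deg_zm<\deg_zu$, and otherwise has degree at most $\deg_xm+\deg_zm-\deg_zu$ in $x$. So $\Delta_u[m]=0$ unless $u(z/x)^i\mid m$ for some $0\le i\le a$, where $a=\deg_xu$. Put $g_i=(u/x)(z/x)^i$, so that $g_i\notin M$ for $i<a$. The monomials $u(z/x)^i$ are
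$$xg_0,\ \dots,\ xg_{a-1},\ zg_{a-1}.$$
None lies in $M^+$, and if one divides $xm$ then some $g_i$ divides $m$. This proves both assertions. Likewise $\Delta_{u'}$ annihilates $M^+$, and $t\Delta_{u'}$ annihilates $M$ for $t\in Y(u')$.

Next, $O$ is identifiable from $Z=\{P_m:m\in O\}$, by the standard argument for staircase designs (compare [2]). By (T1), the indeterminates can be ordered so that a tilted level depends only on an earlier coordinate. Let $t$ be the last indeterminate, and suppose that $\sum_{i\le k}f_it^i$ lies in the span of $O$ and vanishes on $Z$, with each $f_i$ free of $t$. If $m$ is free of $t$ and $mt^k\in O$, then by (T2) the points $P_m,\dots,P_{mt^k}$ are $k+1$ distinct points on a line parallel to the $t$-axis. So $f_k(P_m)=0$ for all such $m$. Induction on the number of indeterminates gives $f_k=0$, and hence every $f_i$ is zero. It follows that
$$\dim K_M(Z)\le|O\setminus M|=3+|Y'|.$$

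Now consider the weightings
$$\ell\,\Delta_u-\rho\,\ell'\Delta_{u'},\qquad \ell\in\operatorname{span}\{1,x\},\quad\ell'\in\operatorname{span}(\{1\}\cup Y'). \tag{4.1}$$
They lie in $K_M(Z)$. If one vanishes on $S$, then $\ell=\ell'$ on $S$. So $\ell$ and $\ell'$ are the same constant, and the weighting is that constant times $\mu$.

Distinct critical monomials do not divide each other, so $\mu(P_u)\neq0$. Hence the weightings (4.1) form a space of dimension $3+|Y'|$, which must be all of $K_M(Z)$. Since $\mu$ vanishes on $S$, so does every member of $K_M(\operatorname{supp}\mu)$. Every such member is therefore a multiple of $\mu$. ∎

At a common point,
$$\frac{\Delta_u}{\Delta_{u'}}=\frac{\prod_{\lambda_{t,i}\text{ private to }u'}(t-\lambda_{t,i})}{\prod_{\lambda_{t,i}\text{ private to }u}(t-\lambda_{t,i})}.$$
Suppose that $t$ divides both monomials. Without tilts, changing the $t$-coordinate from $0$ to $1$ multiplies this ratio by
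$$\theta_t=\prod(1-1/\lambda_{t,i})^{\pm1}.$$
The product runs over the private levels of $t$, with exponent $+1$ if they belong to $u'$ and $-1$ otherwise. Thus:

- if $\delta_t=0$, then $\theta_t=1$;
- if $\delta_t=1$, the level $1/2$ gives $\theta_t=-1$;
- if $\delta_t\ge2$, then $\theta_t$ can be given any non-zero value, using rational levels if that value is rational.

Suppose that $xy$ divides both monomials. With tilts, the ratio at $P_x$ and at $P_y$ is its value at $P_1$ multiplied respectively by
$$\theta_x/(1+\sigma)\qquad\text{and}\qquad\theta_y(1+\sigma'). \tag{4.2}$$
Here $\theta_x,\theta_y$ are computed from the levels before tilting, and $\sigma$ or $\sigma'$ is zero if that tilt is not made.

**Example 2.4 (Continued).** For Model II take $u=x_1^2x_2$ and $u'=x_1x_2^2$, with both private levels equal to $1/2$. The two grids cover eight points, $Y'$ is empty, and the weights cancel at $(0,0)$ and $(1,1)$. After an affine recoding of each factor, the remaining six points are $\mathcal D2$.

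### 4.3. Two applications

**Proposition 4.5.** *Let $x\ne y$, and let $u,u'$ be critical monomials divisible by $xy$, with $Y(u)=\{x\}$, $Y(u')=\{y\}$ and $u/y\ne u'/x$. Then $M$ has an obstruction if either of the following holds:*

*(a) some third indeterminate $v$ divides both $u$ and $u'$, with $\delta_v\neq0$;*

*(b) $u$ tilts to every $z\ne x$ with $\deg_zu>\deg_zu'$, and $u'$ tilts to every $w\ne y$ with $\deg_wu'>\deg_wu$.*

*Proof.* We apply Lemma 4.4.

In case (a), choose $\theta_v=-1$ and $\theta_x,\theta_y\in\{\pm1\}$. For each $(x,y)\in\{0,1\}^2$, choose $v\in\{0,1\}$ so that the ratio has the same value as at $P_1$, keeping the other coordinates zero. These four points form $S$.

In case (b), if $u/x=u'/y$ then $Y'$ is empty. Take $\theta_x=\theta_y=-1$ and $S=\{P_1,P_{xy}\}$.

Otherwise take $S=\{P_1,P_x,P_y\}$. We make both factors in (4.2) equal to $1$. Fix algebraically independent real numbers $\xi,\eta$, and let every level not specified below be rational.

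If $\delta_x\ne1$, take $\theta_x=1$ and make no tilt for $u$. If $\delta_x=1$, some $z\ne x$ has $\deg_zu>\deg_zu'$. For otherwise the corner $u/x$ would divide $u'$, and would therefore equal $u'/y$. Choose such a $z$, different from $y$ if possible. Take the private level of $x$ to be $\xi$, and tilt to $z$ with $\sigma=\theta_x-1$.

Treat $y$ symmetrically. If $\delta_y=1$, use the private level $\eta$ and $\sigma'=\theta_y^{-1}-1$, with $w\ne x$ if possible.

If both tilts are made and $(z,w)=(y,x)$, then $u'=ux/y$, which is excluded. So (T1) holds. For (T2), note that $\sigma=-1/\xi$ if the level $\xi$ belongs to $u'$, and $\sigma=1/(\xi-1)$ if it belongs to $u$. In either case, $1+\sigma s$ is a non-constant rational function of $\xi$ for each non-zero $x$-level $s$ of $u$. The levels of $z$ lie in $\mathbb Q(\eta)$ and $\lambda\neq0$, so $\lambda(1+\sigma s)$ is not one of them. At $s=0$ the level is unchanged. The same argument applies to $u'$. ∎

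**Proposition 4.6.** *Let $N$ be a model in $x,y$, and suppose that $x$ leads its terms of degree less than $h$. Suppose that $C=\{i:\ x^{h-i}y^i\in N\}$ is non-empty and contains neither $0$ nor $h$. Then $N$ has an obstruction $\nu$ with $\nu[x^{h+1}]\ne0$.*

*Proof.* If $|C|=1$, then $N^+$ has no term of degree greater than $h$, while $N$ has a term of every degree up to $h$. Take $\nu$ to be the divided difference on $h+2$ points of the line $y=x$.

Otherwise let $i<i'$ be the least and greatest members of $C$. Let $a-1$ be the least exponent with $x^{a-1}y^{i'+1}\notin N$, so that $1\le a\le h-i'$. Put
$$u=x^ay^{i'+1},\qquad u'=x^{h-i+1}y^i .$$
Then $u/y\in N$ and $u/x$ is a corner, so $u$ is critical with $Y(u)=\{x\}$. Also $u'/x\in N$, and $u'/y$ is a corner by (3.1) and the choice of $i$. So $u'$ is critical with $Y(u')=\{y\}$. By the minimality of $i$, it tilts to $x$.

Both $\delta_x$ and $\delta_y$ are at least $2$, and $\deg_xu'>\deg_xu$. Choose rational $x$-levels with $\theta_x=1$. Tilt the last of them with $\sigma'$ irrational, which ensures (T2), and take $\theta_y=1/(1+\sigma')$. By (4.2), Lemma 4.4 applies with $S=\{P_1,P_x,P_y\}$. Finally, $\Delta_u[x^{h+1}]=0$, while $\Delta_{u'}[x^{h+1}]=(\lambda'\sigma')^i\ne0$. ∎

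## 5. Models that are not Stable

**Definition 5.1.** For $x\ne y$, an *$(x,y)$-block* is a critical monomial $u$ such that $xy\mid u$, $Y(u)=\{x\}$, $xu/y\in M^+$, and $u$ tilts to every $z\ne x$ that divides it.

If $u$ is an $(x,y)$-block and $u'$ is any critical monomial divisible by $x$, then $u/y\ne u'/x$, because $xu/y\in M^+$. So, by Proposition 4.5(b), an $(x,y)$-block and a $(y,x)$-block together give an obstruction.

**Lemma 5.2.** *Let $L$ be the set of terms of $M|U$ of degree at most $d$, and let $x,y\in U$. If $x$ leads $L$ and $y$ does not, there is an $(x,y)$-block of degree at most $d+1$.*

*Proof.* By (3.1), some $m\in L$ has $ym\notin M^+$. Choose $m$ of least degree and, subject to this, with $\deg_xm$ greatest. Then $u=ym$ is critical, by the minimality of the degree.

If $t\in Y(u)$ and $t\ne x$, then $t\mid m$ and $xm/t\in L$. But $y(xm/t)=x(u/t)\notin M^+$, contrary to the choice of $m$. Hence $Y(u)=\{x\}$.

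Since $x$ leads $L$, we have $xu/y=xm\in M^+$. If $z\mid u$ and $(u/x)(z/x)^i\in M$, this monomial lies in $L$. Replacing $i$ factors $z$ by $x$ then gives $u/x\in M$, which is false. ∎

**Proposition 5.3.** *If no indeterminate leads $M$, then $M$ has an obstruction.*

*Proof.* We use induction on $r$, the case $r=1$ being vacuous. Suppose that $M$ has no leader and no obstruction. By Lemma 4.3 and induction:

**(H)** For each proper non-empty $U$, some member of $U$ leads $M|U$. Each model $\overline M$ of Lemma 4.3(2) is led by one of its $r-1$ indeterminates.

**Step 0: Notation.** Let $j$ be least such that no indeterminate leads the terms of $M$ of degree at most $j$. Let $G\ne\emptyset$ be the set of indeterminates leading the terms of degree less than $j$. For each $t$, let $A_t$ be the largest set of degree-$j$ terms of $M$ that is led by $t$. Choose $x\in G$ with $|A_x|$ as large as possible.

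For a monomial $b$ free of $x$ with $\mathrm d(b)\le j$, put $\hat b=x^{j-\mathrm d(b)}b$. Call $b$:

- *present* if $\hat b\in M$;
- a *gap* if it is not present but all its proper divisors are;
- *full* if it is divisible by every indeterminate other than $x$.

Then $\hat b\in A_x$ if and only if no gap divides $b$.

For a gap $c$, let $a-1$ be the least exponent with $x^{a-1}c\notin M$, and put $u_c=x^ac$. Then $\mathrm d(u_c)\le j+1$. For $t\mid c$, the monomial $u_c/t$ divides $\widehat{c/t}\in A_x$. Consequently $u_c$ is critical, $Y(u_c)=\{x\}$, and $xu_c/t\in M^+$ for every $t\mid c$.

**Step 1: No full gap divides a present monomial.** Suppose that a full gap $c$ does. Let $b$ be a present multiple of $c$ that is minimal under divisibility. Put $u=u_c=x^ac$ and $u'=x\hat b=x^kb$.

We have $u'/x\in M$, and $u'/t\in M^+$ for $t\mid b$ because $x\in G$. For $t\mid b/c$ we have $u'/t\notin M$. So $u'$ is critical and $x\notin Y(u')$. Every indeterminate divides both $u$ and $u'$, so every point of $\{0,1\}^r$ is common.

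If $\mathrm d(b/c)\ge2$, then $x^kc\in M$, and so $\delta_x=a-k\ge2$. There are three cases.

- *$b/c$ involves at least two indeterminates.* At least three of the $\delta_t$ are non-zero. Take $\theta_t=-1$ for these. Let $S$ be the half of $\{0,1\}^r$ on which the corresponding coordinates have even sum. This half fraction has resolution at least three, so $1$ and all the coordinates are independent on it.
- *$b/c=y^i$ with $i\ge2$.* Take $\theta_x=\theta_y=1$ and $S=\{0,1\}^r$.
- *$b/c=y$.* Here $x^kc\notin M$ and $x^{k-1}c\in M$, so $u/x=u'/y$ and $y\notin Y'$. Take $\theta_x=\theta_y=-1$, and let $S$ be the half of $\{0,1\}^r$ on which $x=y$.

In each case Lemma 4.4 gives an obstruction, a contradiction.

**Step 2: For each $y\ne x$, either there is an $(x,y)$-block of degree at most $j+1$, or $y\in G$ and $A_y=A_x$.** If $y\notin G$, apply Lemma 5.2. If $y\in G$ and $y$ divides no gap, then $y$ leads $A_x$. So $A_x\subseteq A_y$, and equality holds by the choice of $x$.

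Suppose finally that $y$ divides a gap $c$. We claim that $u_c$ is an $(x,y)$-block. By Step 0, only the tilting condition remains. Suppose that $m=(u_c/x)(z/x)^i\in M$ for some $z\mid c$.

- If $\mathrm d(m)<j$, then $x\in G$ gives $u_c/x\in M$, which is false.
- If $c$ is not full, let $U$ be the set of indeterminates dividing $u_c$. No $t\mid c$ leads $M|U$, since $u_c/t\in M$ and $u_c\notin M^+$. So $x$ leads it, by (H), and again $u_c/x\in M$.
- If $\mathrm d(m)=j$ and $c$ is full, then $cz^i$ is present, contrary to Step 1.

**Step 3: A present multiple of a gap is full.** Let $v\ne x$, and let $L$ be the set of terms of $M$ of degree at most $j$ that are free of $v$. It is enough to show that $x$ leads $L$, for then the degree-$j$ terms of $L$ lie in $A_x$.

Suppose not. By (H), some $y\neq v$ leads $L$, and Lemma 5.2 gives a $(y,x)$-block. Hence there is no $(x,y)$-block, and $A_y=A_x$ by Step 2. The degree-$j$ terms of $L$ lie in $A_y$, and so in $A_x$. As $x\in G$, it follows that $x$ leads $L$ after all.

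**Step 4: Reduction to two indeterminates.** Since $x$ does not lead the degree-$j$ terms of $M$, some gap $c$ divides a present monomial $b$. By Step 1, $c$ is free of some $y\ne x$. Put
$$h=j-\mathrm d(c),\qquad C=\{i\le h:\ cy^i\text{ is present}\}.$$
Then $0\notin C$. We show that $C\neq\emptyset$.

Write $b=b_0y^l$ with $b_0$ free of $y$, and substitute $x$ for $y$ to form $\overline M$. Then $\hat b_0\in\overline M$. By (H), $\overline M$ has a leader $t\ne y$. If $t\ne x$, then $t^{j-\mathrm d(b_0)}b_0$ lies in $\overline M$. Being free of $x$, it lies in $M$. It is then a present multiple of $c$ that is free of $y$, contrary to Step 3. So $x$ leads $\overline M$, and $x^hc\in\overline M$. Thus $C\ne\emptyset$. By Step 3, $c$ is divisible by every indeterminate other than $x$ and $y$.

If $h\notin C$, Proposition 4.6 applies to $N=\{x^ky^l:\ x^ky^lc\in M\}$. For every proper divisor $f$ of $c$, the monomial $x^{h+1}f$ divides $\hat f\in M$. So Lemma 4.3(3), with $m_0=x^{h+1}$, gives an obstruction for $M$. Therefore $h\in C$; that is, $cy^h\in M$.

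**Step 5: Conclusion.** By (H), the terms of $M$ free of $x$ are led by some $t\ne x$. If $t\ne y$, then $ct^h$ is present, contrary to Step 3. So $y$ leads them, and $cy^h\in A_y\setminus A_x$. By Step 2 there is an $(x,y)$-block $u$ of degree at most $j+1$.

We claim that
$$fy^l\text{ is present for every proper divisor } f \text{ of } c \text{ and every } l\le j-\mathrm d(f). \tag{5.1}$$
Otherwise there is a gap $f'y^{l'}$ with $f'\mid f$ and $l'\ge1$. It divides $f'y^{j-\mathrm d(f')}$, which is present because $y$ leads the terms free of $x$. By Step 3 the latter monomial is full. The gap involves the same indeterminates, so it is full too, contrary to Step 1.

Let $i=\min C$ and $u'=x^{h-i+1}y^ic$. Then $u'/x\in M$, and $u'/t\in M$ for $t\mid c$ by (5.1). Also $u'/y$ is a corner, by the choice of $i$ and because $x\in G$. So $u'$ is critical with $Y(u')=\{y\}$. It tilts to $x$, by the minimality of $i$, and $u/y\ne u'/x$ since $u$ is a block.

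Condition (a) of Proposition 4.5 must fail. As every indeterminate divides $u'$, this forces $u=x^ay^lf$ with $f\mid c$. If $f\ne c$, then $u/x$ divides $\widehat{fy^l}$, which lies in $M$ by (5.1). This is impossible, so $f=c$.

The only indeterminate other than $y$ that can have a larger exponent in $u'$ than in $u$ is therefore $x$. Hence condition (b) of Proposition 4.5 holds, and $M$ has an obstruction. This contradiction completes the proof. ∎

*Completion of the proof of Theorem 3.2.* Suppose that $M$ is not stable. Then some $M|U$, with $U\neq\emptyset$, has no leader in $U$, for otherwise we could choose $x_r,x_{r-1},\dots$ in turn. Proposition 5.3 and Lemma 4.3(1) give an obstruction for $M$. By Lemma 4.2, $M$ is a dead end for a design with $|M|+1$ points. ∎

**Example 5.4.** Let $M$ consist of all monomials of degree at most $3$ in $x_1,x_2$, together with
$$x_3,\quad x_1x_3,\quad x_2x_3,\quad x_1^2x_3,\quad x_4,\quad x_2x_4 .$$
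Every restriction to three indeterminates is stable, but $M$ has no leader. An obstruction comes from $u=x_1^2x_2x_3$ and $u'=x_1x_2x_4$, with the last level of $x_3$ tilted. So the risk of a dead end cannot be ruled out by examining proper subsets of the factors.

## 6. Dead Ends and Gröbner Bases

### 6.1. Corner polynomials

Let $I$ be an ideal of $\mathbb R[x_1,\dots,x_r]$ whose quotient has $M$ as a basis. For each corner $c$ there is a unique $g_c\in I$ with $g_c-c$ in the span of $M$. These *corner polynomials* form part of the border basis of $I$ [8, §6.4].

If $M$ arises from a monomial ordering, the corner polynomials are the reduced Gröbner basis and so generate $I$. Reeves and Sturmfels [10] showed that reduction by marked polynomials always terminates only if the marking comes from such an ordering. Theorem 3.2 settles the different question of when generation is guaranteed by $M$ alone.

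**Corollary 6.1.** *The following are equivalent:*

1. *$M$ is stable;*
2. *the corner polynomials generate every ideal whose quotient has basis $M$;*
3. *for every design for which $M$ is a HIS model, the corner polynomials of the design ideal have no common real zero outside the design.*

*Proof.* That (1) implies (2) is a case of [1, Theorem 2.3]. Directly, the argument in §3 shows that $M$ spans the quotient by the ideal $J\subseteq I$ generated by the $g_c$. Comparing dimensions gives $J=I$. Clearly (2) implies (3).

If $M$ is not stable, take a design with $|M|+1$ points for which it is a dead end, and a subset of $|M|$ points from which it is identifiable. By uniqueness, the corner polynomials of the subset are the relations that hold on the whole design. So they vanish at the remaining point. ∎

### 6.2. Comparison between methods

A monomial ordering restricts the practitioner, but guarantees saturation on every design. Free choice gives up that guarantee, and Theorem 3.2 describes what remains of it. At an unsaturated stable *HI* model a further term can always be added. At any other model, the design itself must be examined.

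Every finite initial segment of a monomial ordering is stable, but there are more stable models than these. For example,
$$M=\{1,\ x_1,\ x_1^2,\ x_1^3,\ x_2,\ x_1x_2,\ x_1^2x_2\}$$
is stable. It is not an initial segment, because $(x_1^2x_2)^2=x_1^4\cdot x_2^2$.

This model also shows that the guarantee concerns one step only. Take seven points on the parabola $x_2=x_1^2$, and two points off it with different values of $x_1$. Then $M$ is identifiable, and the vectors of $x_1^4$ and $x_2^2$ lie in its span. The remaining corner $x_1^3x_2$ can be added, as the theorem requires, but the resulting model is a dead end with eight terms. We leave open the characterisation of the models that can be completed to saturation on every design from which they are identifiable.
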